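# The Mean Absolute Deviation of Sparse Random Projections: A Short Proof for Sparse Ternary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, elementary proof of the main theorem on the mean absolute deviation (MAD) of ternary data projected by a random matrix with $k$ nonzero entries per row. The theorem computes the MAD, shows that $k=1$ maximizes it for dense data, and bounds its distance from the limit as $k$ grows. Our proof uses only Wallis's product and Jensen's inequality. It needs no central limit theorem, no Stein's method and no separate treatment of small $k$. It also widens the admissible probability of a zero data entry from $p\le 0.188$ to $p<1/5$, and improves the convergence rate for fixed $p$ from $\mathcal O(1/\sqrt k)$ to $\mathcal O(1/k)$. A separate short argument shows that the exact threshold for $p$ is $1-2/\pi$.

## 1 Introduction

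Sparse $\{0,\pm1\}$ matrices make random projection cheap (Achlioptas, 2003), so it is natural to ask how few nonzero entries they need. The paper *The Sparse Matrix-Based Random Projection: A Mean Absolute Deviation Analysis for Sparse Ternary Data*, called the source paper below, studies this question through the MAD of the projected data. Its main result, Theorem 1, gives two exact formulas and establishes two trends in the number $k$ of nonzero entries per row. Firstly (P1), the MAD is largest at $k=1$ if each data entry vanishes with probability $p\le0.188$. Secondly (P2), the normalized MAD converges, with error at most $(\sqrt\pi+\sqrt2)/\sqrt{\pi k}$. We reprove this theorem in full. The source paper's extension to noisy data is not treated here.

The source paper proves the two trends by different methods. For P1, it estimates the terms of a binomial sum according to their parity, isolates the boundary terms, and splits again on the parity of $k$. It then computes $k=2,3,4$ separately and obtains $0.188$ from a polynomial inequality. For P2, it uses the central limit theorem, uniform integrability, and a Wasserstein bound from Stein's method (Ross, 2011, Theorem 3.2). Quoting the mean central limit theorem of Goldstein (2010) instead gives P2 with error $1/\sqrt k$, but this leaves the work in the cited theorem and does not settle P1. We know of no other proof of the full statement.

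Our starting point is that both trends become easy once the MAD is squared. The square of the mean absolute value of a sum of $j$ random signs has upper bounds that are *linear* in $j$. Averaging them over the number of nonzero summands requires only the mean of that number and the probability that it equals one. This proves P1 in one line and gives the upper half of P2. One more application of Jensen's inequality gives the lower half.

The ingredients are classical. Conditioning on the number of nonzero summands is a standard device (see Mattner & Roos, 2006), and the source paper derives its exact formula in the same way. The formula for sums of signs is de Moivre's (Diaconis & Zabell, 1991). The binary case $p=0$, including the monotonicity along odd and even indices, appears in Lu et al. (2013, Lemma 3 and the remark after it), and the source paper also uses this monotonicity. The link between central binomial coefficients and the product of Wallis (1656) is well known (Hjort & Stoltenberg, 2024; Cerf, 2025). Our contribution is the short passage from binary to ternary data, together with the exact threshold.

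## 2 Problem Formulation

We consider the projection $\boldsymbol z=\boldsymbol R\boldsymbol x$ in the model of the source paper, with $\boldsymbol R$ and $\boldsymbol x$ independent.

**Notation.** Bold letters denote vectors and matrices. We write $C_k^i=\binom ki$, which is zero for $i>k$, and $\lceil\alpha\rceil$ for the ceiling of $\alpha$. All proofs are given in the appendix.

### 2.1 Sparse random matrices

**Definition 1** ($k$-sparse random matrix). Let $1\le k\le n$. An $m\times n$ random matrix $\boldsymbol R$ is $k$-sparse if its rows are independent, each row is supported on a uniformly chosen set of $k$ positions, and the entries in those positions are independent fair signs multiplied by $\sqrt{n/(mk)}$.

### 2.2 Sparse ternary data

Fix $\mu>0$ and $p,q\ge0$ with $p+2q=1$. The entries of $\boldsymbol x\in\mathbb R^n$ are independent with law $\mathcal T(\mu,p,q)$, meaning that

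$$\Pr\{x_i=0\}=p,\qquad \Pr\{x_i=\mu\}=\Pr\{x_i=-\mu\}=q. \tag{1}$$

### 2.3 Mean absolute deviation

Since $\mathbb E\boldsymbol z=0$, we have $\mathrm{MAD}(\boldsymbol z)=\mathbb E\|\boldsymbol z-\mathbb E\boldsymbol z\|_1=m\,\mathbb E|\boldsymbol r^\top\boldsymbol x|$ for any row $\boldsymbol r$ of $\boldsymbol R$. It is therefore enough to study

$$g_k=\frac{\sqrt m}{\mu\sqrt n}\,\mathbb E|\boldsymbol r^\top\boldsymbol x|. \tag{2}$$

This number depends only on $k$ and $p$, so it is defined for every $k\ge1$ by taking any $n\ge k$.

## 3 Theoretical Results

### 3.1 Sparse ternary data

**Theorem 1.** Let $\boldsymbol r$ be a row of the matrix in Definition 1, and let $\boldsymbol x$ be distributed as in (1). Then

$$\mathbb E|\boldsymbol r^\top\boldsymbol x|=2\mu\sqrt{\frac n{mk}}\sum_{i=0}^kC_k^ip^iq^{k-i}\left\lceil\frac{k-i}2\right\rceil C_{k-i}^{\lceil\frac{k-i}2\rceil} \tag{3}$$

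and

$$\mathrm{Var}(|\boldsymbol r^\top\boldsymbol x|)=\frac{2q\mu^2n}m-\frac{4\mu^2n}{mk}\left(\sum_{i=0}^kC_k^ip^iq^{k-i}\left\lceil\frac{k-i}2\right\rceil C_{k-i}^{\lceil\frac{k-i}2\rceil}\right)^2. \tag{4}$$

Moreover:

(P1) If $p<1/5$, then $g_k<g_1$ for every $k\ge2$.

(P2) For every $p$ and every $k\ge1$,

$$-\frac4{\pi k}\le g_k^2-\frac{4q}\pi\le\frac2{\pi k}. \tag{5}$$

In particular, $g_k\to2\sqrt{q/\pi}$ as $k\to\infty$, and

$$\left|g_k-2\sqrt{q/\pi}\right|\le\frac2{\sqrt{\pi k}}. \tag{6}$$

Since $0.188<1/5$ and $2<\sqrt\pi+\sqrt2$, this contains every assertion of Theorem 1 of the source paper.

**Regarding P1:** For a sum of random signs, the squared mean absolute value is at most $3/4$ of the variance, unless there is exactly one sign. For dense data and $k\ge2$, that exception is rare. The number $1/5$ is the solution of the resulting linear equation $(3+p)/4=1-p$.

**Regarding P2:** For $q>0$, dividing (5) by $4q/\pi$ and using $|u-1|\le|u^2-1|$ for $u\ge0$ gives

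$$\frac{\left|g_k-2\sqrt{q/\pi}\right|}{2\sqrt{q/\pi}}\le\frac1{qk}. \tag{7}$$

Thus $k\ge1/(q\eta)$ guarantees a relative error of at most $\eta$. For $\eta=0.1$ and $q=0.05,\ 0.25,\ 0.45$, it suffices to take $k\ge200,\ 40,\ 23$, respectively. The source paper's bound requires $5078,\ 1016,\ 565$.

### 3.2 The exact range of P1

The source paper observes numerically that P1 persists up to about $p=1/3$. In the other direction, Havrilla & Tkocz (2020, Theorem 4) implies that $k=1$ is a minimizer when $p\ge1/2$. The following property determines exactly when $k=1$ is the maximizer. It is not used in the proof of Theorem 1.

**Property 1.** If $p\le1-2/\pi\approx0.363$, then $g_k<g_1$ for every $k\ge2$. If $1-2/\pi<p<1$, then $g_k>g_1$ for all sufficiently large $k$.

## 4 Conclusion

For sparse projections of ternary data, both the optimality of one nonzero entry per row and the convergence of the MAD follow from Wallis's product and Jensen's inequality. The resulting $\mathcal O(1/k)$ bound also proves what the source paper found numerically: for reasonably dense data, a few tens of nonzero entries per row bring the MAD close to its limit.

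## References

*The Sparse Matrix-Based Random Projection: A Mean Absolute Deviation Analysis for Sparse Ternary Data.* Manuscript (the source paper).

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

R. Cerf. Revisiting De Moivre–Laplace. arXiv:2512.22330, 2025.

P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science*, 6(3):284–302, 1991.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689, 2010.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

N. L. Hjort and E. A. Stoltenberg. Probability proofs for Stirling (and more): the ubiquitous role of $\sqrt{2\pi}$. arXiv:2410.19555, 2024.

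W. Lu, W. Li, K. Kpalma, and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

L. Mattner and B. Roos. A shorter proof of Kanter's Bessel function concentration bound. arXiv:math/0603522, 2006.

N. Ross. Fundamentals of Stein's method. *Probability Surveys*, 8:210–293, 2011.

J. Wallis. *Arithmetica Infinitorum*. Oxford, 1656.

# A Proofs for Theorem 1 and Property 1 in Section 3

Throughout, $c=2/\pi$ and $b_j=\mathbb E|\varepsilon_1+\dots+\varepsilon_j|$, where the $\varepsilon_i$ are independent fair signs. Thus $b_0=0$ and $b_1=1$.

## A.1 Proof of Theorem 1

**Lemma 1.** For every $j\ge0$, we have $b_j=2^{1-j}\lceil j/2\rceil C_j^{\lceil j/2\rceil}$ and

$$\frac{cj^2}{j+1}\le b_j^2\le c(j+1). \tag{8}$$

Moreover, $b_j^2\le 3j/4$ for $j\ne1$.

*Proof.* The case $j=0$ is trivial, so let $j\ge1$ and $h=\lceil j/2\rceil$. By symmetry and telescoping,

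$$2^{j-1}b_j=\sum_{l=h}^j(2l-j)C_j^l=\sum_{l=h}^j\left(lC_j^l-(l+1)C_j^{l+1}\right)=hC_j^h.$$

Since $C_{2h}^h=2C_{2h-1}^h$ and $(h+1)C_{2h+1}^{h+1}=(2h+1)C_{2h}^h$, it follows that

$$b_{j+1}=b_j\quad(j\text{ odd}),\qquad b_{j+1}=\frac{j+1}j\,b_j\quad(j\text{ even}). \tag{9}$$

Hence $w_j=b_j^2/j$ is the product of the first $j-1$ factors of Wallis's product

$$\frac12\cdot\frac32\cdot\frac34\cdot\frac54\cdot\frac56\cdot\frac76\cdots=c.$$

The ratio $w_{j+2}/w_j$ equals $j(j+2)/(j+1)^2<1$ for odd $j$, and the reciprocal for even $j$. Therefore

$$w_2<w_4<\dots<c<\dots<w_5<w_3=\tfrac34<w_1.$$

In particular, $w_j\le3/4$ for $j\ge2$. Also, $c$ lies between $w_j$ and $w_{j+1}=(1+1/j)^{\pm1}w_j$, so $\frac j{j+1}\le\frac{w_j}c\le\frac{j+1}j$. This is (8). $\square$

For completeness, we recall the usual evaluation of Wallis's product. The integrals $I_j=\int_0^{\pi/2}\sin^jt\,dt$ decrease, with $I_0=\pi/2$ and $I_1=1$, and integration by parts gives $I_{j+1}=\frac j{j+1}I_{j-1}$. Hence $\frac\pi2w_{2h+1}=I_{2h}/I_{2h+1}$ lies between $1$ and $I_{2h-1}/I_{2h+1}=1+\frac1{2h}$.

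*Proof of Theorem 1.* We may assume $q>0$, since otherwise $\boldsymbol x=0$.

**Proofs of (3) and (4):** By symmetry, $\boldsymbol r^\top\boldsymbol x$ has the law of $\mu\sqrt{n/(mk)}\,S_k$, where $S_k$ is a sum of $k$ independent $\mathcal T(1,p,q)$ variables. Let $N\sim\mathrm{Bin}(k,2q)$ be the number of nonzero summands, and put $\lambda=\mathbb EN=2qk$. Given $N$, the sum consists of $N$ independent fair signs, so

$$a_k:=\sqrt k\,g_k=\mathbb E|S_k|=\mathbb E\,b_N=\sum_{i=0}^kC_k^ip^i(2q)^{k-i}\,b_{k-i}.$$

Inserting the formula for $b_j$ gives (3). Then (4) follows from $\mathbb ES_k^2=2qk$.

**Proof of P1:** Let $k\ge2$ and $p<1/5$. By Jensen's inequality and the last assertion of Lemma 1,

$$kg_k^2\le\mathbb E\,b_N^2\le\frac34\,\mathbb EN+\frac14\Pr\{N=1\}=\frac{3+p^{k-1}}4\,\lambda<(1-p)\lambda=kg_1^2,$$

where the last step uses $g_1=2q=1-p$.

**Proof of P2:** In the same way, (8) gives $a_k^2\le\mathbb E\,b_N^2\le c(\lambda+1)$. For the lower bound, the size-biased weights $\nu_j=j\Pr\{N=j\}/\lambda$ form a probability distribution with mean $\mathbb EN^2/\lambda=\lambda+p\le\lambda+1$. By (8) and Jensen's inequality for the convex decreasing function $t\mapsto(t+1)^{-1/2}$,

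$$a_k\ge\sqrt c\;\mathbb E\frac N{\sqrt{N+1}}=\sqrt c\,\lambda\sum_j\frac{\nu_j}{\sqrt{j+1}}\ge\frac{\sqrt c\,\lambda}{\sqrt{\lambda+2}}.$$

As $\lambda^2/(\lambda+2)\ge\lambda-2$, we conclude that

$$c(\lambda-2)\le kg_k^2\le c(\lambda+1).$$

Dividing by $k$ gives (5). Finally, (6) and the limit follow because $|u-v|^2\le|u^2-v^2|$ for $u,v\ge0$. $\square$

## A.2 Proof of Property 1

*Proof.* Put $\theta=2q=1-p>0$. Then $g_1=\theta$, and $g_k\to\sqrt{c\theta}$ by P2. If $\theta<c$, the limit exceeds $g_1$, which proves the second assertion. We prove the first in three steps.

**Reduction to $\theta=c$:** Let $L\sim\mathrm{Bin}(k-1,\theta)$. Since $j\Pr\{N=j\}=k\theta\Pr\{L=j-1\}$,

$$a_k=k\theta\;\mathbb E\frac{b_{L+1}}{L+1}. \tag{10}$$

By (9), $b_j/j$ is nonincreasing in $j$. Since $L$ is stochastically increasing in $\theta$, the ratio $g_k/g_1=a_k/(\theta\sqrt k)$ is nonincreasing in $\theta$. We may therefore assume $\theta=c$. In that case $g_k\to g_1$, so it suffices to show that $g_2<g_3<\cdots$.

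**A recurrence:** Set $a_0=0$. For $k\ge1$, conditioning on the number of nonzero terms among the first $k-1$ summands gives

$$a_{k-1}=\mathbb E\,b_L,\qquad a_k=\mathbb E[p\,b_L+\theta b_{L+1}],\qquad a_{k+1}=\mathbb E[p^2b_L+2p\theta b_{L+1}+\theta^2b_{L+2}].$$

By (9) and $b_0=0$, we have $b_{j+1}-b_{j-1}=b_j/j$ for all $j\ge1$. Together with (10), this yields

$$a_{k+1}-2p\,a_k-(1-2p)a_{k-1}=\theta^2\,\mathbb E[b_{L+2}-b_L]=\frac\theta k\,a_k.$$

Put $t_k=a_{k+1}/a_k$ and $\delta=1-2p=4/\pi-1$, so that $\theta=(1+\delta)/2$ and $0<\delta<3/10$. The recurrence gives $t_1=1+p$ and

$$t_k=1+\frac1{2k}-\delta\left(1-\frac1{2k}-\frac1{t_{k-1}}\right),\qquad k\ge2. \tag{11}$$

**Monotonicity:** We show by induction that $t_k$ lies in the interval

$$J_k=\left[1+\frac1{2k+1},\;1+\frac1{2k}\right].$$

First, $t_1=2-2/\pi\in[4/3,3/2]=J_1$. Let $k\ge2$ and suppose that $t_{k-1}\in J_{k-1}$. Then the bracket in (11) lies between $0$ and $\frac1{2k(2k-1)}$. Since $0<\delta<\frac3{10}\le\frac{2k-1}{2(2k+1)}$, we obtain

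$$1+\frac1{2k}\ge t_k>1+\frac1{2k}-\frac1{4k(2k+1)}.$$

The last expression is the midpoint of $J_k$, so $t_k\in J_k$ and the induction is complete. This midpoint is at least the geometric mean of the endpoints of $J_k$, which is $\sqrt{(k+1)/k}$. Hence $t_k>\sqrt{(k+1)/k}$, that is, $g_{k+1}>g_k$, for every $k\ge2$. $\square$
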